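# Biasing by the Exact Non-Equilibrium Landscape: Tempering and a Sharp Stretched-Exponential Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

At equilibrium, adding the gradient of the landscape $U=-D\log p_{\mathrm{ss}}$ to the drift removes every barrier and produces a flat histogram. The EPR-NF method uses the same bias out of equilibrium, where it leaves the stationary current velocity as the drift. We ask what the resulting diffusion samples and how fast it mixes. For every Morse–Smale drift on a torus of any dimension, we prove that the mixing time falls to at most $\exp(C/\sqrt D)$ and that the histogram is flat within the same factor. The exponent $1/2$ is sharp. In an explicit analytic double well, the exactly biased dynamics needs time $\exp(\Theta(D^{-1/2}))$ to mix, and a band that covers half of the domain and contains all saddles has mass $\exp(-\Theta(D^{-1/2}))$. We also prove that a bias of strength $s\in[0,1]$ produces the landscape $(1-s)U+O(D^{1/3})$, and that this law can fail for every $s>1$. The results require neither a small current nor a smooth quasi-potential.

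## 1. Introduction

Many enhanced sampling methods rest on one identity: adding a bias potential to a gradient system adds the same potential to its landscape. Umbrella sampling and well-tempered metadynamics use it to cancel all or part of a barrier [1,2]. The identity fails without detailed balance, because a bias also changes the stationary current.

We study the diffusion
$$
\mathrm dX_t=F(X_t)\,\mathrm dt+\sqrt{2D}\,\mathrm dW_t, \tag{1}
$$
with stationary density $p=p_{\mathrm{ss}}$ and landscape $U=-D\log p$. Zhao, Liu, Lin and Li [3] learn $U$ with a normalizing flow, building on the entropy production rate (EPR) principle of [4]. To place collocation points on barriers, they add $s$ times the learned landscape gradient to $F$, with $s=1$ as the default. They observe that an exact model then leaves only the current velocity $F+\nabla U$ in the drift. Their theory concerns the learning iteration, and does not address whether this remaining drift is itself metastable.

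Earlier results concern related but different processes. Lelièvre, Maurin and Monmarché [5] prove a flat-histogram property for the adaptive biasing force method with non-conservative forces. Its limiting bias is generally different from $U$, as they point out. Non-equilibrium umbrella sampling [6] stratifies trajectories instead of changing the drift. Eyring–Kramers formulas for non-Gibbsian diffusions [7,8] describe the unbiased transitions.

The closest classical result is the orthogonal decomposition of Freidlin and Wentzell [9, Ch. 4]. If $F=-\nabla U_0+v_0$ with smooth $U_0$ and $v_0\perp\nabla U_0$, then $F+s\nabla U_0$ has local quasi-potential $(1-s)U_0$ for $s<1$. This argument degenerates at $s=1$. It also needs a smooth quasi-potential, whereas non-equilibrium quasi-potentials commonly have kinks [10]. We are not aware of an earlier analysis of the small-noise mixing of the dynamics biased by $U$.

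The contributions of this paper are:

- We prove that the exact bias leaves a landscape of size $O(\sqrt D)$. An error $\delta$ in the bias force adds only $O(\delta)$.
- We prove that a partial bias tempers the whole landscape, including the relative depths of its basins.
- We show by explicit examples that the order $\sqrt D$ is attained and that tempering fails beyond $s=1$.

Section 2 fixes the notation. Section 3 states the general results and Section 4 gives the examples, followed by a discussion and conclusions. The proofs are in Appendix A.

## 2. Mathematical Setup and Biased Dynamics

### 2.1. The stationary problem

Let $F$ be a smooth vector field on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, independent of $D$. The density $p$ is unique, smooth and positive. The current velocity $v=F+\nabla U$ satisfies
$$
\nabla\cdot(pv)=0,\qquad\text{equivalently}\qquad v\cdot\nabla U=D\,\nabla\cdot v. \tag{2}
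$$
Both $U$ and $v$ depend on $D$. The flow of $v$ preserves $p$, but in general it does not preserve volume.

### 2.2. Biased dynamics

For a smooth model landscape $V$, a strength $s$ and a fixed noise factor $\eta>0$, the biased dynamics of [3] is
$$
\mathrm dX_t=(F+s\nabla V)(X_t)\,\mathrm dt+\sqrt{2\eta D}\,\mathrm dW_t. \tag{3}
$$
Write $k_t(x,y)$ for its transition density, $r$ for its stationary density, and
$$
R=-\eta D\log r
$$
for its landscape. The mixing time $t_{\mathrm{mix}}$ is the first time at which $k_t(x,\cdot)$ is within total variation distance $1/4$ of $r$ for all $x$. Under detailed balance, $V=U$ gives $R=(1-s)U$ up to a constant.

### 2.3. Action

The action of a path $\gamma:[0,T]\to\mathbb T^d$ relative to a drift $b$ is $\frac14\int_0^T|\dot\gamma-b(\gamma)|^2\,\mathrm dt$. Its infimum over paths from $x$ to $y$ is denoted by $A_T^b(x,y)$. Unless stated otherwise, positive constants $c,C$ depend only on $F$ and $\eta$.

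## 3. Theoretical Analysis

### 3.1. The current velocity is cheaply controllable

The following assumption allows both multistability and oscillation.

**Assumption 1.** There are finitely many disjoint sets $K_1,\dots,K_m$, each an equilibrium or a periodic orbit of $F$, and a function $\chi\in C^2(\mathbb T^d)$ such that
$$
\nabla\chi=0\ \text{ on }K=\textstyle\bigcup_iK_i,\qquad F\cdot\nabla\chi\le-d_K^2,\qquad d_K=\operatorname{dist}(\cdot,K).
$$

Every Morse–Smale field satisfies this assumption, with $\chi$ a multiple of Meyer's energy function [11]. No relation between $\chi$ and $U$ is required.

**Proposition 2.** *Under Assumption 1, there is $\rho_0>0$ with the following property. If $\sqrt D\le\rho\le\rho_0$, then any two points are joined by a path of duration at most $C/\rho$ whose action relative to $v$ is at most $C\rho$.*

For volume-preserving flows, estimates of this kind follow from flux balance and the isoperimetric inequality [12]. Here the preserved measure is $p$, whose isoperimetric constant can be exponentially small. Our proof keeps the flux balance and replaces isoperimetry by a study of the minimum of $U$ along the boundary of the reachable set.

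### 3.2. The landscape removes every Arrhenius barrier

**Theorem 3.** *Under Assumption 1, suppose that*
$$
\rho:=\sqrt D+\|s\nabla V-\nabla U\|_\infty
$$
*is sufficiently small. Then $\inf_{x,y}k_t(x,y)\ge e^{-C\rho/D}$ for some $t\le C/\rho$, and*
$$
\|R\|_\infty\le C\rho,\qquad t_{\mathrm{mix}}\le e^{C\rho/D}.
$$
*In particular, if $V=U$ and $s=1$, then $t_{\mathrm{mix}}$ and $\max r/\min r$ are at most $e^{C/\sqrt D}$.*

Thus a learned bias obeys the same bound as the exact one once its gradient error is $O(\sqrt D)$.

### 3.3. Partial biasing tempers the landscape

**Theorem 4.** *Under Assumption 1, let $V=U$. For all sufficiently small $D$ and all $s\in[0,1]$,*
$$
\|R-(1-s)U\|_\infty\le CD^{1/3}.
$$

To leading exponential order, the biased dynamics therefore samples $p^{(1-s)/\eta}$. The proof uses the fact that $p$ is exactly stationary for the drift $F+s\nabla U$ at the reduced noise level $(1-s)D$. It then shows that the landscape of this drift changes little between the noise levels $(1-s)D$ and $\eta D$.

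## 4. Examples

### 4.1. A double well that remains metastable

On $\mathbb T^2$, let $F=-\nabla U_0+v_0$ with
$$
U_0=\cos x\cos y,\qquad v_0=\bigl(\sin x\cos x\sin^2y,\ -\sin^2x\sin y\cos y\bigr). \tag{4}
$$
The function $U_0$ is Morse, $v_0$ vanishes at its critical points, and $v_0\cdot\nabla U_0=0$. Assumption 1 therefore holds with $\chi$ a multiple of $U_0$. The wells are $(\pi,0)$ and $(0,\pi)$. They are separated by the band
$$
\mathcal B=\{\sin^2y\ge1/2\},
$$
which covers half of the torus and contains all four saddles. Let $\tau_{\mathcal B}$ be its hitting time.

**Theorem 5.** *For the drift (4), let $V=U$ and $s=1$. For all sufficiently small $D$,*
$$
e^{c/\sqrt D}\le t_{\mathrm{mix}}\le e^{C/\sqrt D},\qquad e^{-C/\sqrt D}\le\int_{\mathcal B}r\le e^{-c/\sqrt D}.
$$
*If the biased dynamics starts at a well or from $p$, then $\mathbb P(\tau_{\mathcal B}\le t)\le(1+t)e^{-c/\sqrt D}$ for all $t\ge0$.*

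The exponent has a simple heuristic explanation. The field $v_0$ pushes walkers out of $\mathcal B$, except along the lines $\sin x=0$, which are repelling. Staying near such a line for time $T$ has probability about $e^{-cT}$. Diffusing a unit distance along it in that time has probability about $e^{-c/(DT)}$. The product is largest when $T$ is of order $D^{-1/2}$.

The drift (4) is symmetric under $x\mapsto-x$ and under $y\mapsto-y$. Folding the torus therefore gives the same example on the reflecting box $[0,\pi]^2$.

### 4.2. Over-biasing does not invert the landscape

**Proposition 6.** *On $\mathbb T^1$, let $F=\frac12+\cos x$ and $V=U$. For every fixed $s>1$,*
$$
\liminf_{D\to0}\operatorname{osc}\bigl(R-(1-s)U\bigr)>0,
$$
*where $\operatorname{osc}$ denotes maximum minus minimum.*

This drift is Morse–Smale, so the endpoint $s=1$ in Theorem 4 cannot be raised.

## 5. Discussion

Out of equilibrium, the potential that describes the stationary state differs from the potential that flattens it. Let $V_{\mathrm H}$ solve $\Delta V_{\mathrm H}=-\nabla\cdot F$. Then $F+\nabla V_{\mathrm H}$ is divergence-free, so the uniform density is stationary. The Nash and Poincaré inequalities give $t_{\mathrm{mix}}\le C/D$; compare [5, Propositions 1 and 2].

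The function $V_{\mathrm H}$ minimizes the EPR loss $\int q\,|F+\nabla V|^2$ for uniform $q$. It is therefore the first iterate of the self-bootstrap scheme of [3] started from the uniform density. In example (4), biasing by this first iterate mixes in polynomial time, while biasing by the fixed point $U$ takes stretched-exponential time. This is a small-noise statement, and it does not conflict with the finite-$D$ experiments of [3].

The general theorems are proved for periodic boundary conditions. They extend to a reflecting box when the mirror extension of the drift is smooth and satisfies Assumption 1. Other reflecting boundaries are not covered, and we do not track the dependence of the constants on dimension. The best exponent in Theorem 4 lies between $1/3$ and $1/2$, and we have not determined it.

## 6. Conclusion

For $0\le s\le1$, biasing by the non-equilibrium landscape has the same effect on the Arrhenius scale as it has at equilibrium. At $s=1$, the current can leave a barrier of height proportional to $\sqrt D$. Under Assumption 1, it cannot leave a higher one.

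## Appendix A. Theoretical Derivations and Proofs

Assumption 1 is in force in Sections A.1–A.3. Fix $z_i\in K_i$ and put $U_i=U(z_i)$. Write $b_s=F+s\nabla U$ for $0\le s\le1$. Since $|\nabla\chi|\le Cd_K$,
$$
b_s\cdot\nabla\chi\le-\tfrac12d_K^2+C|\nabla U|^2. \tag{5}
$$

### A.1. Estimates uniform in the noise

**Regularity of the landscape.** The first part of the next lemma is the standard semiconcavity estimate for viscous Hamilton–Jacobi equations; see, for example, [13].

**Lemma 7.** *For $D\le1$, we have $\nabla^2U\le CI$, $|U|+|\nabla U|\le C$ and $v\cdot\nabla U\le CD$. Moreover,*
$$
|U-U_i|\le C\bigl(\operatorname{dist}(\cdot,K_i)^2+D\bigr),\qquad|\nabla U|\le C(d_K+\sqrt D). \tag{6}
$$

*Proof.* Let $M\ge0$ be the maximum of $U_{\xi\xi}(x)$ over points $x$ and unit vectors $\xi$. On each coordinate circle, $\partial_jU$ has a zero and has derivative at most $M$. Hence $|\nabla U|\le CM$.

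At a maximizing pair, $\nabla U_\xi=M\xi$, $\nabla U_{\xi\xi}=0$ and $\Delta U_{\xi\xi}\le0$. Differentiating
$$
|\nabla U|^2+F\cdot\nabla U=D\Delta U+D\nabla\cdot F
$$
twice in the direction $\xi$ gives $2M^2\le C(M+1)$. Thus $M\le C$, and (2) gives $v\cdot\nabla U\le CD$. The bound on $|U|$ follows because $p$ equals $(2\pi)^{-d}$ somewhere.

Let $\gamma$ be the periodic solution in $K_i$, with period one if it is constant. For a translation $z$,
$$
\frac{\mathrm d}{\mathrm dt}U(\gamma+z)=F(\gamma)\cdot\nabla U(\gamma+z)\le C(D+|z|^2)-\tfrac12|\nabla U(\gamma+z)|^2.
$$
By periodicity, both the oscillation of $U(\gamma+z)$ and the time average of $|\nabla U(\gamma+z)|^2$ are at most $C(D+|z|^2)$. The time average of $U(\gamma+z)$ thus has $z$-gradient at most $C(\sqrt D+|z|)$. This proves the first bound in (6).

For the second, put $\sigma=d_K(x)+\sqrt D$ and let $\xi$ be the direction of $\nabla U(x)$. Semiconcavity and the first bound give
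$$
\sigma|\nabla U(x)|\le U(x)-U(x-\sigma\xi)+C\sigma^2\le C\sigma^2.\qquad\square
$$

**Paths near a recurrent set.** If $x,y$ lie within $\sigma$ of the same $K_i$ and $T\ge3$, then
$$
A_T^{b_s}(x,y)\le C(\sigma^2+DT+1/T). \tag{7}
$$
Indeed, write $x=\gamma(0)+z$ with $|z|\le\sigma$, and follow $\gamma(t)+(1-t)z$ for one unit of time. Reach $y$ in the same way during the last unit. In between, move along $K_i$ at $1+O(1/T)$ times the natural speed, so as to match the phase. The estimate follows from (6).

**Transition densities.** The drifts $b_s$ need not be Lipschitz uniformly in $D$. By Lemma 7 they are uniformly one-sided Lipschitz, and this suffices.

**Lemma 8.** *Let $b,h$ be smooth fields with $|b|\le L$, $\xi\cdot(\nabla b)\xi\le L|\xi|^2$ and $|h|\le\delta\le1$. Let $k$ be the transition density for drift $b+h$ and diffusion coefficient $\varepsilon\le1$. For $T\ge1$ and $0<\theta\le1$, put $\mathcal E=\sqrt\varepsilon+(\varepsilon+\delta^2)T/\theta$. Then $k_{\sqrt\varepsilon}\le e^{C/\sqrt\varepsilon}$ and*
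$$
\frac{\inf_{t\ge T}A^b_t(x,y)}{1+\theta}-C\mathcal E\ \le\ -\varepsilon\log k_{T+\sqrt\varepsilon}(x,y)\ \le\ (1+\theta)A^b_T(x,y)+C\mathcal E,
$$
*where $C$ depends only on $L$ and $d$.*

*Proof.* For unit diffusion and drift bounded by $L+1$ on $\mathbb R^d$, Aronson's bounds [14] and the semigroup property place the transition density between
$$
C^{-1}t^{-d/2}e^{-Ct-C|z-y|^2/t}\quad\text{and}\quad Ct^{-d/2}e^{Ct-|z-y|^2/(Ct)}.
$$
Rescale space and time by $\varepsilon$ and sum over periods. For $g(z)=-\varepsilon\log k_{\sqrt\varepsilon}(z,y)$, this gives
$$
C_0\operatorname{dist}(z,y)-C\sqrt\varepsilon\le g(z)\le C\sqrt\varepsilon+C\operatorname{dist}(z,y)^2/\sqrt\varepsilon. \tag{8}
$$
Here $C_0=(1+L)^2/4$ bounds the action per unit length of a unit-speed segment, and the lower bound uses $a^2/(Ct)\ge(C_0+1)a-C't$. The bound on $k_{\sqrt\varepsilon}$ follows.

The Boué–Dupuis formula [15] states that
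$$
-\varepsilon\log k_{T+\sqrt\varepsilon}(x,y)=-\varepsilon\log\mathbb E_xe^{-g(X_T)/\varepsilon}=\inf_u\mathbb E\Bigl[\tfrac14\int_0^T|u|^2\,\mathrm dt+g(X^u_T)\Bigr],
$$
where $u$ is a progressively measurable control and $X^u$ has drift $b+h+u$. Lift to $\mathbb R^d$, and relate a control $u$ to a path $\gamma$ with $\gamma_0=x$ by
$$
\dot\gamma-b(\gamma)=u+h(X^u)+(L+1)(X^u-\gamma). \tag{9}
$$
The difference $Y=X^u-\gamma$ then satisfies $\frac{\mathrm d}{\mathrm dt}\mathbb E|Y|^2\le-2\mathbb E|Y|^2+2d\varepsilon$, so $\mathbb E|Y_t|^2\le d\varepsilon$. By Young's inequality, each of the expected action of $\gamma$ and $\mathbb E\frac14\int|u|^2$ is at most $1+\theta$ times the other, plus $C\mathcal E$.

Given a deterministic path from $x$ to $y$, equation (9) defines a feedback control. The upper bound in (8) then proves the upper estimate. Given a control, (9) defines a random path. Extend it to $y$ by a unit-speed segment. By (8), the extra action has expectation at most $\mathbb Eg(X_T^u)+C\sqrt\varepsilon$. Since $g\ge-C\sqrt\varepsilon$, the lower estimate follows. $\square$

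### A.2. Controllability and flattening

Let $\sqrt D\le\rho\le\rho_0$, where $\rho_0$ will be decreased finitely many times. Fix $x_*$ and define
$$
\phi(y)=\inf_{T>0}\bigl\{A_T^v(x_*,y)+\rho^2T\bigr\}.
$$
Then $\phi(x_*)=0$ and $\phi$ is $C$-Lipschitz. Proposition 2 follows once we show $\operatorname{osc}\phi\le C\rho$.

Appending a short segment with velocity $v+2\nabla\phi$ at a point of differentiability gives
$$
|\nabla\phi|^2+v\cdot\nabla\phi\le\rho^2\quad\text{a.e.} \tag{10}
$$
Estimate (7) with $T=1/\rho$ gives a constant $C_1$ such that
$$
|\phi(x)-\phi(z_i)|<C_1\rho\quad\text{whenever }\operatorname{dist}(x,K_i)\le\sqrt\rho. \tag{11}
$$

**Localization by flux balance.** Put $\ell=\rho^{3/2}$. The next lemma says that a well of $U+G(\phi)$ must come close to $K$ when $G$ is not too steep.

**Lemma 9.** *There is $c_0\in(0,1]$ with the following property. Let $\sqrt\rho\le\sigma\le1$, and let $G$ be Lipschitz with constant $\kappa\le c_0\sigma/\rho$. Put $H=U+G(\phi)$ and $\Sigma=\{\lambda_1\le\phi\le\lambda_2\}$. Suppose that $x_0\in\Sigma$ and that $H\ge H(x_0)+\sigma^2$ on the collar*
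$$
\Sigma\cap\bigl(\{\phi\le\lambda_1+\ell\}\cup\{\phi\ge\lambda_2-\ell\}\bigr).
$$
*Then some $x\in\Sigma$ satisfies $d_K(x)\le\sigma$ and $H(x)\le H(x_0)+\sigma^2$.*

*Proof.* For a constant $M$, define
$$
\Theta(t)=\int_{\min\chi}^t\frac{M\rho^2\,\mathrm dt'}{\sigma^2+\min_i|t'-\chi(z_i)|},\qquad\psi=\phi+\Theta(\chi),\qquad\tau=\Theta'(\chi).
$$
Since $\min_i|\chi-\chi(z_i)|\le Cd_K^2$, we can fix $M$, depending only on $\chi$, so that
$$
\tau d_K^2\ge16\rho^2\quad\text{on }\{d_K\ge\sigma\}. \tag{12}
$$
We have $\tau\le M\rho^2/\sigma^2\le M\rho$ and $0\le\psi-\phi\le C\rho^2\log(1/\rho)$. For small $\rho_0$, it follows that $\psi-\phi\le\ell/6$ and that $\tilde H=U+G(\psi)$ is within $\sigma^2/8$ of $H$. Also,
$$
|\nabla\phi|^2\ge\tfrac12|\nabla\psi|^2-\tau^2|\nabla\chi|^2\ge\tfrac12|\nabla\psi|^2-\tfrac14\tau d_K^2.
$$
Combining this with (5) and (10) gives
$$
v\cdot\nabla\psi+\tfrac12|\nabla\psi|^2+\tfrac14\tau d_K^2\le\rho^2+C\rho^2\sigma^{-2}|\nabla U|^2. \tag{13}
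$$

Let $\zeta$ be the piecewise linear cutoff that equals one on $[\lambda_1+2\ell/3,\lambda_2-2\ell/3]$ and vanishes outside $[\lambda_1+\ell/3,\lambda_2-\ell/3]$. Consider the probability density
$$
\mu=Z^{-1}\zeta(\psi)e^{-\tilde H/D}.
$$
It is supported in $\Sigma$. The gradient of $\zeta(\psi)$ is supported in the collar, and hence in $B=\Sigma\cap\{H\ge H(x_0)+\sigma^2\}$.

The point $x_0$ lies outside the collar. On the ball of radius $D^2$ around it, $\zeta(\psi)=1$ and $\tilde H\le H(x_0)+\sigma^2/4$, because $\ell\ge D^{3/4}$, $\kappa\le D^{-1/2}$ and $\sigma^2\ge\sqrt D$. This bounds $Z$ from below and yields
$$
Z^{-1}e^{-\tilde H/D}\le CD^{-2d}e^{-\sigma^2/(2D)}\le D^2\quad\text{on }B. \tag{14}
$$

Expand the identity $D\int\nabla\cdot(\mu\nabla U)=0$. Use $\Delta U\le C$, and bound the cutoff term by (14). This gives
$$
\mathbb E_\mu|\nabla U|^2\le CD+\kappa\,\mathbb E_\mu\bigl[|\nabla\psi||\nabla U|\bigr],
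\quad\text{hence}\quad
\mathbb E_\mu|\nabla U|^2\le CD+\kappa^2\,\mathbb E_\mu|\nabla\psi|^2.
$$
Since $\mu/p$ is a function of $\psi$, equation (2) gives the flux balance $\mathbb E_\mu[v\cdot\nabla\psi]=0$. Averaging (13) and using $D/\sigma^2\le\rho$, we obtain
$$
\tfrac12\mathbb E_\mu|\nabla\psi|^2+\tfrac14\mathbb E_\mu[\tau d_K^2]\le\rho^2+C\rho^3+Cc_0^2\,\mathbb E_\mu|\nabla\psi|^2.
$$
For small $c_0$ and $\rho_0$, this implies $\mathbb E_\mu[\tau d_K^2]\le8\rho^2$. By (12), $\mu(d_K\ge\sigma)\le1/2$. By (14), $\mu(B)<1/2$. Some point of $\Sigma$ therefore lies in neither set. $\square$

**Proof of Proposition 2.** Remove from the range of $\phi$ the $m$ open intervals of radius $C_1\rho$ around the values $\phi(z_i)$. At most $m+1$ closed intervals remain. It suffices to prove that each of them, say $J$, has length at most $C\rho$.

Divide $J$ into consecutive closed intervals $J_j$ of length $\ell$, discarding a shorter remainder, and put
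$$
u_j=\min\{U(x):\phi(x)\in J_j\}.
$$

*Step 1: the sequence $u_j$ is unimodal up to an error $\rho$.* For $i<j<k$, we have $u_j>\min(u_i,u_k)-\rho$. Otherwise Lemma 9 applies to $[\lambda_1,\lambda_2]=J_i\cup\dots\cup J_k$ with $G=0$ and $\sigma^2=\rho$, and its conclusion contradicts (11).

Let $j_*$ maximize $u_j$. For $j\le j_*$, the nondecreasing sequence $\bar u_j=\max_{i\le j}u_i$ then satisfies
$$
\bar u_j-\rho\le u_j\le\bar u_j.
$$
We bound the total length of the $J_j$ with $j\le j_*$. The indices $j\ge j_*$ are treated symmetrically.

*Step 2: a dyadic cover of the range of $U$.* Put $\varrho(t)=\min_i|t-U_i|$, and let $C_2\ge1+\operatorname{osc}U$ be a large constant. Cover $\{\varrho\le2C_2\rho\}$ by intervals of length $\rho$. For each $n\ge0$ with $2^n\rho\le1$, cover
$$
\{2^{n+1}C_2\rho\le\varrho\le2^{n+2}C_2\rho\}
$$
by intervals of length $2^n\rho$ that meet this set. Each family needs only a bounded number of closed intervals, and together they cover the range of $U$.

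Write the length of such an interval $I$ as $\sigma_I^2$. Then $\sum_I\sigma_I\le C$. Each $I$ satisfies $\sigma_I^2=\rho$ or $\min_I\varrho\ge C_2\sigma_I^2$.

*Step 3: each $I$ is crossed quickly.* Fix $I$, and write $\sigma=\sigma_I$ and $t=\max I$. The indices $j\le j_*$ with $\bar u_j\in I$ are consecutive. Let $[\lambda_1,\lambda_2]$ be the union of the corresponding $J_j$. For these indices, $t-2\sigma^2\le u_j\le t$. We claim that
$$
\lambda_2-\lambda_1\le(6/c_0+4)\rho\sigma. \tag{15}
$$

Suppose not. Let $x_0$ attain $u_j$ for an interval $J_j$ that contains the midpoint, and take
$$
G(\lambda)=\min\bigl\{c_0\sigma\rho^{-1}|\lambda-\phi(x_0)|,\ 3\sigma^2\bigr\}.
$$
Since $\ell\le\rho\sigma$, we have $G(\phi)=3\sigma^2$ on the collar. There, $H\ge t+\sigma^2\ge H(x_0)+\sigma^2$. Lemma 9 gives a point $x$ with
$$
\phi(x)\in J,\qquad d_K(x)\le\sigma,\qquad t-2\sigma^2\le U(x)\le t+\sigma^2.
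$$
If $\sigma^2=\rho$, this contradicts (11). Otherwise (6) gives $\varrho(t)\le C'\sigma^2$ with $C'$ independent of $C_2$, which is a contradiction when $C_2>C'$.

Summing (15) over $I$ gives $|J|\le C\rho$. $\square$

**Proof of Theorem 3.** By Proposition 2, join $x$ to $z_1$ and $z_1$ to $y$. Between the two paths, insert a loop at $z_1$ from (7), with duration between $1/\rho$ and $C/\rho$. Choose this duration so that the total time $T\le C/\rho$ does not depend on $x$ or $y$. Then $A_T^v(x,y)\le C\rho$.

Apply Lemma 8 with $b=v$, $h=s\nabla V-\nabla U$, $\varepsilon=\eta D$ and $\theta=1$. We have $\mathcal E\le C\rho$, so $k_{T+\sqrt\varepsilon}\ge e^{-C\rho/D}$. Doeblin's argument gives the mixing bound. The identity $r(y)=\int r(x)k_t(x,y)\,\mathrm dx$, at $t=T+\sqrt\varepsilon$ and at $t=\sqrt\varepsilon$, gives the two bounds on $R$. $\square$

### A.3. Tempering

**Proof of Theorem 4.** We make the finite-state reduction of [9, Ch. 6] uniform over the $D$-dependent drifts $b_s$. Put $\beta=1-s$ and $\omega=D^{1/3}$. If $\beta\le\omega$, the result follows from Theorem 3 and Lemma 7. Assume $\beta>\omega$, and set
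$$
b=v-\beta\nabla U,\qquad Q=\inf_{T>0}A_T^b,\qquad\Gamma(x,y)=\min_i\bigl\{Q(x,z_i)+Q(z_i,y)\bigr\}.
$$
Proposition 2 with $\rho=\rho_0\beta$ gives $Q,\Gamma\le C_3\beta$. Let $T_0=1/(\beta\omega)$ and $T=(4m+3)T_0$. Note that $DT_0\le\omega$ and $1/T_0\le\omega$.

*Step 1: paths of small action visit $K$.* For small fixed $c$, the function $\Lambda=U+c\beta\chi$ satisfies
$$
b\cdot\nabla\Lambda\le CD-\tfrac c2\beta d_K^2,\qquad|\nabla\Lambda|\le C(d_K+\sqrt D),
$$
by (5) and Lemma 7. Along any path, therefore,
$$
\frac{\mathrm d}{\mathrm dt}\Lambda(\gamma)\le CD-\tfrac c4\beta d_K^2+C\beta^{-1}|\dot\gamma-b|^2.
$$
Integration shows that every path of duration $T_0$ and action at most $(C_3+1)\beta$ meets one of the sets
$$
N_j=\{\operatorname{dist}(\cdot,K_j)^2\le C_4\omega\},
$$
for a suitable constant $C_4$. By (7), two points of the same $N_j$ can be joined in any prescribed time in $[T_0,T]$ with action at most $C\omega$.

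*Step 2: the action factors through $K$.* We claim that
$$
\Gamma-C\omega\le\inf_{t\ge T}A_t^b\le A_T^b\le\Gamma+C\omega. \tag{16}
$$
A path of duration at least $T$ either has action above $C_3\beta\ge\Gamma$ or meets some $N_j$. In the second case, insert a detour to $z_j$ and back. This proves the first inequality.

For the last inequality, take a path from $x$ to $z_i$ with action at most $Q(x,z_i)+\omega$. Let $N_j$ be the first of the sets that it meets. Replace the piece between its first and last visits to $N_j$ by a connection of duration $T_0$. Repeat on the rest of the path with the remaining sets.

There are at most $m$ replacements. The at most $m+1$ retained pieces avoid all $N_j$ in their interiors, so each lasts at most $T_0$. The new path thus has duration at most $(2m+1)T_0$ and extra action at most $C\omega$. Do the same from $z_i$ to $y$, and insert a loop at $z_i$ to make the total duration $T$. This proves (16).

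*Step 3: the stationary density.* Let $\varepsilon$ be either $\eta D$ or $\beta D$. Let $k$ be the transition density at time $T+\sqrt\varepsilon$ for drift $b$ and noise $\varepsilon$, and let $r_\varepsilon$ be the stationary density. Write $f\approx g$ when $|\log(f/g)|\le C\omega/\varepsilon$.

Apply Lemma 8 with $h=0$ and $\theta=\omega/\beta$. Both $\theta\Gamma$ and $\mathcal E$ are at most $C\omega$. By (16), we can split $k=\sum_ik_i$ with
$$
k_i(x,y)\approx f_i(x)g_i(y),\qquad f_i=e^{-Q(\cdot,z_i)/\varepsilon},\quad g_i=e^{-Q(z_i,\cdot)/\varepsilon}.
$$
The function $Q$ is nonnegative and $C$-Lipschitz, vanishes on the diagonal, and obeys the triangle inequality. Using balls of radius $\varepsilon$ for the lower bounds, we get
$$
\int g_i\approx1,\qquad\int g_if_j\approx e^{-Q(z_i,z_j)/\varepsilon}.
$$

Define
$$
\pi_i=\iint r_\varepsilon(x)k_i(x,y),\qquad\pi_{ij}=\iiint r_\varepsilon(x)k_i(x,y)k_j(y,z).
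$$
Then $\sum_j\pi_{ij}=\pi_i$, and stationarity gives $\sum_i\pi_{ij}=\pi_j$. So $\pi$ is the invariant law of the stochastic matrix
$$
\pi_{ij}/\pi_i\approx e^{-Q(z_i,z_j)/\varepsilon}.
$$

By the Markov chain tree formula [9, Ch. 6, Lemma 3.1], $\pi_i$ is proportional to the sum, over spanning trees directed to $i$, of the products of the matrix entries along their edges. Hence $\pi_i\approx e^{-w_i/\varepsilon}$, where $w_i$ is the least $Q$-weight of such a tree, shifted so that $\min_iw_i=0$. Since $r_\varepsilon\approx\sum_i\pi_ig_i$,
$$
\bigl\|-\varepsilon\log r_\varepsilon-\min_i\{w_i+Q(z_i,\cdot)\}\bigr\|_\infty\le C\omega. \tag{17}
$$

The minimum in (17) does not depend on $\varepsilon$. For $\varepsilon=\eta D$, we have $-\varepsilon\log r_\varepsilon=R$. For $\varepsilon=\beta D$, the current of $p$ is $bp-\beta D\nabla p=pv$, which is divergence-free. In that case $r_\varepsilon=p$ and $-\varepsilon\log r_\varepsilon=\beta U$. Comparing the two cases proves the theorem. $\square$

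### A.4. The examples

**Proof of Theorem 5.** Theorem 3 gives the upper bound on $t_{\mathrm{mix}}$ and the lower bound on $\int_{\mathcal B}r$. We prove the remaining statements.

*Step 1: the exact landscape is close to $U_0$.* Direct computation gives $\Delta U_0=-2U_0$ and
$$
|\nabla\cdot v_0|=|\sin^2y-\sin^2x|\le|\nabla U_0|^2,\qquad|\nabla U_0|^2\ge2|U_0|(1-|U_0|).
$$
The positive function $w=pe^{U_0/D}$ solves $\mathcal Lw=0$, where
$$
\mathcal L=D\Delta-(\nabla U_0+v_0)\cdot\nabla-(\nabla\cdot v_0).
$$
For $g_\pm=e^{\pm2U_0}$ and $D\le1/8$,
$$
\pm\mathcal Lg_\pm/g_\pm\le-4DU_0-\tfrac12|\nabla U_0|^2\le0\quad\text{on }\{U_0>-1+4D\}.
$$
By the maximum principle, $w/g_+$ attains its maximum and $w/g_-$ its minimum on $\{U_0\le-1+4D\}$.

This set lies in two discs of radius $C\sqrt D$ around the wells. After rescaling space by $\sqrt D$, the coefficients of $\mathcal L$ are bounded on the doubled discs. Harnack's inequality shows that $w$ varies by a bounded factor on each disc. Translation by $(\pi,\pi)$ exchanges the discs and preserves $w$. Hence $\max w\le C\min w$, that is,
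$$
\operatorname{osc}(U-U_0)\le CD.
$$
Since $\nabla^2(U-U_0)\le CI$, the last step in the proof of Lemma 7 gives $|\nabla(U-U_0)|\le C\sqrt D$. With $\varepsilon=\eta D$, the generator of (3) is therefore
$$
\mathcal G=\varepsilon\Delta+(v_0+h)\cdot\nabla,\qquad|h|\le a\sqrt\varepsilon,
$$
for a constant $a$.

*Step 2: a Lyapunov function.* Let $n$ be the odd function given for $t\ge0$ by
$$
n(t)=\int_0^te^{-(t^2-u^2)/8+2a(t-u)}\,\mathrm du,
$$
and let $N(t)=\int_0^tn$. Then
$$
n'+\tfrac14tn=1+2a|n|,\qquad tn\ge0,\qquad|n|\le\frac{C}{1+|t|}. \tag{18}
$$
In particular, $n'$ is bounded and $0\le N\le C\log(2+|t|)$.

Put $\xi_1=\sin x/\sqrt\varepsilon$ and $\xi_2=\cos y/\sqrt\varepsilon$, and write $n_j=n(\xi_j)$ and $n_j'=n'(\xi_j)$. Differentiation gives
$$
\begin{aligned}
\mathcal GN(\xi_1)&\ge\cos^2x\,(n_1'+\sin^2y\;\xi_1n_1)-a|\cos x|\,|n_1|-C\varepsilon,\\
\mathcal GN(\xi_2)&\ge\sin^2y\,(n_2'+\sin^2x\;\xi_2n_2)-a|\sin y|\,|n_2|-C\varepsilon.
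\end{aligned}
$$
Both right-hand sides are at least $-C$. Also $\mathcal G\sin^2y\le C\sqrt\varepsilon$, because $v_0\cdot\nabla\sin^2y\le0$. For $0<\alpha<1$, define
$$
f=\exp\Bigl(\frac{\alpha^3\sin^2y}{\sqrt\varepsilon}-\alpha N(\xi_1)-\alpha^2N(\xi_2)\Bigr).
$$
Then
$$
\mathcal Gf/f\le-\alpha\,\mathcal GN(\xi_1)-\alpha^2\,\mathcal GN(\xi_2)+\alpha^2n_1^2+C\alpha^3\le C.
$$

Suppose that $\sin^2y\ge1/4$. There are two cases.

- If $\sin^2x\le1/2$, then (18) gives $\mathcal GN(\xi_1)\ge\frac12-C\varepsilon$. Hence $\mathcal Gf/f\le-\alpha/2+C\alpha^2+C\varepsilon$.
- If $\sin^2x\ge1/2$, then $|n_1|\le C\sqrt\varepsilon$, and (18) gives $\mathcal GN(\xi_1)\ge-C\sqrt\varepsilon$ and $\mathcal GN(\xi_2)\ge\frac14-C\varepsilon$. Hence $\mathcal Gf/f\le-\alpha^2/4+C\alpha^3+C\sqrt\varepsilon$.

Fix $\alpha$ small and then take $D$ small. In both cases $\mathcal Gf\le-cf$. Put $\Xi=e^{\alpha^3/(4\sqrt\varepsilon)}$. Since $f\le\Xi$ wherever $\sin^2y\le1/4$, we obtain
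$$
\mathcal Gf\le-cf+C\Xi\ \text{ on }\mathbb T^2,\qquad f\ge\varepsilon^C\Xi^2\ \text{ on }\mathcal B. \tag{19}
$$

*Step 3: consequences.* Integrating (19) against $r$ gives
$$
\int_{\mathcal B}r\le C\varepsilon^{-C}\Xi^{-1}\le e^{-c/\sqrt D}.
$$

At the wells, $f\le1$. By Step 1, $p\le CD^{-1}e^{-(1+U_0)/D}$. Since $1+U_0\ge\frac12\sin^2y$, this gives $\int pf\le C/D$. For each of these initial laws, Dynkin's formula and (19) yield
$$
\mathbb P(\tau_{\mathcal B}\le t)\le\varepsilon^{-C}\Xi^{-2}(C/D+C\Xi t)\le(1+t)e^{-c/\sqrt D}.
$$

The wells lie in different components of $\mathbb T^2\setminus\mathcal B$. Up to time $e^{c/(2\sqrt D)}$, the laws started at the two wells therefore remain at total variation distance greater than $1/2$. This proves the lower bound on $t_{\mathrm{mix}}$. $\square$

**Proof of Proposition 6.** Consider a periodic drift $B'$ with $B(x+2\pi)=B(x)+\pi$. At noise $\varepsilon$, its stationary density is proportional to $\int_x^\infty e^{(B(x)-B(y))/\varepsilon}\,\mathrm dy$, as one checks by differentiation. Laplace's method shows that its landscape is
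$$
\min_{y\ge x}B(y)-B(x)+o(1)
$$
up to a constant, uniformly over drifts with a common bound; compare [16].

Put $P=x/2+\sin x$ and $\underline P(x)=\min_{y\ge x}P(y)$. Modulo constants, $U\to\underline P-P$ uniformly, so the primitive $P+sU$ of the biased drift tends to
$$
B_0=\underline P-(s-1)(P-\underline P).
$$
Applying the formula again gives, uniformly and modulo constants,
$$
R-(1-s)U\ \longrightarrow\ \min_{y\ge x}B_0(y)-\underline P(x). \tag{20}
$$

Let $x_1\in(-2\pi/3,2\pi/3)$ satisfy $P(x_1)=P(4\pi/3)$. On $(x_1,4\pi/3)$, the function $\underline P$ is constant and $P>\underline P$, so $B_0<B_0(x_1)$. The minimum in (20) is therefore constant for $x$ near $x_1$. Just to the left of $x_1$, however, $\underline P=P$ is strictly increasing. The limit (20) is not constant. $\square$
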